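# Gaussian variational inference beyond log-concavity, at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-asymptotic guarantees for computing the best Gaussian approximation to a density $\pi\propto e^{-V}$ on $\mathbb R^d$ have relied on log-concavity. We replace it by dissipativity at long distances, which allows multimodal targets and potentials at distance $\Omega(d)$ from every convex function. For any fixed smoothness and dissipativity parameters, we come within $\varepsilon$ of the *global* minimum of the KL divergence in polynomial time, using $\widetilde O(d/\varepsilon+1/\varepsilon^2)$ gradient and Hessian queries. We show that this rate is optimal up to logarithms, and that a factor exponential in the scale of non-convexity is unavoidable.

## 1. Introduction

This paper connects two subjects: the complexity of variational inference (VI), and the theory of sampling from multimodal distributions.

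**Gaussian variational inference.** Given $\pi\propto e^{-V}$, Gaussian VI asks for
$$\hat\pi=\mathcal N(\hat m,\hat\Sigma)\in\operatorname*{arg\,min}_{p\ \text{Gaussian}}\mathsf{KL}(p\,\|\,\pi).\tag{1}$$
Lambert, Chewi, Bach, Bonnabel and Rigollet (2022) approach (1) through the gradient flow of the KL divergence on the Bures–Wasserstein space. Their main algorithmic theorem assumes $0\prec\alpha I\preceq\nabla^2V\preceq\beta I$. With $\kappa=\beta/\alpha$, it shows that stochastic gradient descent (SGD) reaches $\alpha\,\mathbb EW_2^2(p,\hat\pi)\le\varepsilon$ after $\widetilde O(\kappa^2d/\varepsilon)$ queries to $(\nabla V,\nabla^2V)$. They leave open whether strong log-concavity can be weakened.

**Sampling from multimodal targets.** Langevin algorithms do not need convexity. If $\nabla V$ is strongly monotone between points at distance at least $R$, their cost is $e^{O(\beta R^2)}$ times a polynomial in the other parameters (Eberle, 2016; Cheng et al., 2018). In contrast, *minimizing* a potential of this kind can take a number of queries exponential in $d$ (Ma et al., 2019). Problem (1) is a non-convex minimization in order $d^2$ variables, with several stationary points already for a one-dimensional double well (Pinski et al., 2015). It is therefore unclear which of the two behaviors it should follow.

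**Our contributions: global optimality at the optimal rate.** We show that Gaussian VI behaves like sampling. Theorem 3 gives a polynomial-time algorithm that solves (1) to accuracy $\varepsilon$ with $\widetilde O(d/\varepsilon+1/\varepsilon^2)$ queries, for all fixed $\kappa$ and $\beta R^2$. There is no smallness condition on $R$, no warm start, and no access to a convex part of $V$. For $\varepsilon\ge1/d$, the dependence on $d$ and $\varepsilon$ is the one that Lambert et al. obtain under strong log-concavity. Theorem 4 shows that both terms are necessary. In particular, the term $1/\varepsilon^2$ separates multimodal targets from strongly log-concave ones.

The starting point is that, after Gaussian averaging, the negative part of $\nabla^2V$ has *trace* bounded independently of $d$ (Lemma 2). The non-convex directions move with the point and are unknown, but there are few enough of them to be found by a random search.

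**Related work.** For strongly log-concave targets, Diao et al. (2023) and Kim et al. (2026) reduce the leading term to $\kappa d/\varepsilon$. Park et al. (2026) prove a $\kappa^{1-o(1)}$ lower bound, and Lai and Chen (2026) give affine-invariant rates. A parallel line of work uses convexity in a square root of the covariance (Challis and Barber, 2013; Domke, 2020; Domke et al., 2023), and our coordinates are a variant of these.

Without log-concavity, Diao et al. obtain approximate stationary points. Xu and Campbell (2022) obtain global optimality in a large-data limit, and Nguyen and Vu (2026) prove stability estimates for mean-field VI. None of these results determines the complexity of solving (1) globally for a multimodal target.

We borrow several ideas. Lemma 2 is a static version of the reflection coupling used by Eberle. Searching a few non-convex directions while solving a convex problem in the others goes back at least to Vavasis (1992). Guessing a few samples from an unknown optimum is in the spirit of Arora et al. (1999). The lower bounds use the random bumps of Bakhvalov (1959), Assouad's method, and a hidden spherical cap as in Park et al.

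## 2. Background

Let $Z,\zeta$ be independent standard Gaussians in $\mathbb R^d$, and write $f_t=\mathbb Ef(\cdot+\sqrt t\,\zeta)$. We use $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The positive part of a symmetric matrix is $M_+$, and $\operatorname{sym}M=(M+M^\top)/2$.

Every solution of (1) satisfies
$$\mathbb E_{\hat\pi}\nabla V=0,\qquad \mathbb E_{\hat\pi}\nabla^2V=\hat\Sigma^{-1}.\tag{2}$$

We use coordinates that set aside part of the covariance for smoothing. Fix $s>0$ and a potential $f$ with $\|\nabla^2f\|\le L$. Equip $\mathcal X=\mathbb R^d\times\mathbf S^d$ with the norm $|(m,C)|^2=|m|^2+\|C\|_F^2$. For $\theta=(m,C)$, put $\Sigma_\theta=sI+C^2$ and $p_\theta=\mathcal N(m,\Sigma_\theta)$. Coupling through $m+CZ+\sqrt s\,\zeta$ gives $W_2(p_\theta,p_{\theta'})\le|\theta-\theta'|$.

Up to a constant, the KL divergence from $p_\theta$ to the density proportional to $e^{-f}$ is
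$$F(\theta)=\mathbb Ef_s(m+CZ)-\tfrac12\ln\det\Sigma_\theta .$$
For $\Delta=(a,A)\in\mathcal X$,
$$\nabla F(\theta)=\big(\mathbb E_{p_\theta}\nabla f,\ \operatorname{sym}[(\mathbb E_{p_\theta}\nabla^2f-\Sigma_\theta^{-1})C]\big),\tag{3}$$
$$\nabla^2F(\theta)[\Delta,\Delta]=\mathbb E\langle a+AZ,\nabla^2f_s(m+CZ)(a+AZ)\rangle+\mathsf H_C[A,A].\tag{4}$$
Here $\mathsf H_C$ is the Hessian of $\operatorname{tr}\varphi(C)$, where $\varphi(x)=-\frac12\ln(s+x^2)$. Its eigenvalues are divided differences of $\varphi'$. They are therefore values of $\varphi''(x)=(x^2-s)/(s+x^2)^2$ on $[\lambda_{\min}(C),\lambda_{\max}(C)]$.

The *stochastic gradient* replaces the expectations in (3) by one sample from $p_\theta$. Its variance is at most $L^2(\operatorname{tr}\Sigma_\theta+\operatorname{tr}C^2)$.

## 3. Variational inference for dissipative targets

### 3.1 The class of targets

Call $f$ *$(\alpha,R)$-dissipative* if
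$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\alpha\,(|x-y|^2-R^2)\qquad\text{for all }x,y.$$
Convolution with a probability measure preserves this property. Given $0<\alpha\le\beta$ and $R\ge0$, set
$$\kappa=\beta/\alpha,\qquad\rho=2+\beta R^2,\qquad s_0=1/(2500\beta\rho).$$

**Assumption 1.** $V$ is $C^2$, $\|\nabla^2V\|\le\beta$, and $V_{s_0}$ is $(\alpha,R)$-dissipative.

The last condition holds whenever $V$ itself is dissipative. Subject to the Hessian bound, the following potentials qualify.

- $V$ is $\alpha$-strongly convex, with $R=0$.
- $V$ is a $2\alpha$-strongly convex function plus a $K$-Lipschitz one, with $R=K/\alpha$. This covers all location mixtures of $\mathcal N(0,I)$ with bounded means.
- $\nabla^2V\succeq2\alpha I$ outside a ball of radius $R_0$, with $R=2\kappa R_0$.
- $V(x)=\frac12|x|^2+2\omega^{-2}\sum_i\cos(\omega x_i)+W(x)$, where $W$ has bounded gradient and Hessian and $\omega$ is a large constant. Smoothing damps the cosines, so the parameters do not depend on $d$. Yet for large $d$, midpoint convexity fails by $\Omega(d)$ along the diagonal.

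### 3.2 Gaussian averaging leaves little non-convexity

**Lemma 2.** *Let $f$ be $(\alpha,R)$-dissipative with bounded Hessian, and let $H=\mathbb E_{\mathcal N(m,S)}\nabla^2f$. Then*
$$\operatorname{tr}\big(S^{1/2}(\alpha I-H)S^{1/2}\big)_+\le\alpha R^2/4 .$$

*Proof.* For an orthogonal projection $\Pi$, set $X=m+S^{1/2}Z$ and $X'=m+S^{1/2}(I-2\Pi)Z$. The pair is exchangeable, so Gaussian integration by parts gives
$$\mathbb E\langle\nabla f(X)-\nabla f(X'),X-X'\rangle=4\,\mathbb E\langle\nabla f(X),S^{1/2}\Pi Z\rangle=4\operatorname{tr}(\Pi S^{1/2}HS^{1/2}).$$
The left side is at least $4\alpha\operatorname{tr}(\Pi S)-\alpha R^2$. Rearrange and maximize over $\Pi$. ∎

Under Assumption 1, $V_{s_0}$ grows quadratically and $V-V_{s_0}$ is bounded, so (1) has a solution. We fix one. By (2), $\hat\Sigma\succeq\beta^{-1}I\succeq 2s_0I$. Applying Lemma 2 with $f=V_{s_0}$ and $S=\hat\Sigma-s_0I\succeq\hat\Sigma/2$ then gives
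$$\beta^{-1}I\preceq\hat\Sigma\preceq\Lambda I,\qquad\Lambda:=\alpha^{-1}+R^2/2.\tag{5}$$

### 3.3 The complexity of global Gaussian VI

Since $\hat\pi$ need not be unique, we measure error in the objective. A Gaussian $p$ is *$\varepsilon$-optimal* if $\mathsf{KL}(p\,\|\,\pi)\le\mathsf{KL}(\hat\pi\,\|\,\pi)+\varepsilon$. For $\alpha$-strongly convex $V$, this implies $\alpha W_2^2(p,\hat\pi)\le2\varepsilon$.

Algorithms know $\alpha,\beta,R$. Running time is counted in real arithmetic, with unit-cost random draws and cubic-cost eigendecompositions. Let $\mathsf L=\ln(3d+|\nabla V(0)|^2/\beta)$.

**Theorem 3.** *There are a universal constant $c$ and a randomized algorithm with the following property. Under Assumption 1, for every $\varepsilon\in(0,1/3]$, it returns an $\varepsilon$-optimal Gaussian with probability at least $3/4$, using at most*
$$\boxed{\ \big(2\kappa\ln(1/\varepsilon)\big)^{\rho^c}\Big(d\,\mathsf L^2+\frac d\varepsilon+\frac1{\varepsilon^2}\Big)\ }$$
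*queries to $(\nabla V,\nabla^2V)$. Its running time is $O(d^6)$ times this bound.*

The proof is in Section 4. The next result, proved in Appendix F, holds even if a query returns the value of $V$ and all of its derivatives.

**Theorem 4.** *There are universal constants $\beta_0,R_0,c>0$ such that the following holds for $\alpha=1/4$, $\beta=\beta_0$ and $R\ge R_0$. Suppose an algorithm makes at most $n$ queries and, for every $V$ satisfying Assumption 1, is $\varepsilon$-optimal with probability at least $3/4$.*

1. *If $\varepsilon\le0.01$ and $d\ge c^{-1}\ln(d/\varepsilon)$, then $n\ge c\,(d/\varepsilon+1/\varepsilon^2)/\ln^7(d/\varepsilon)$.*
2. *If $\varepsilon\le1$ and $d\ge R^2$, then $n\ge e^{cR^2}$.*

## 4. The algorithm

From now on, $P$ stands for $\rho^{c}$ and $Q$ for $(\kappa\rho)^{c}$, where the universal exponent $c$ may change between occurrences. Since $\rho\ge2$, these symbols absorb numerical constants. **Neither depends on $d$ or $\varepsilon$.**

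### 4.1 Localization by SGD

Take $f=V$ and $s=1/(2\beta)$ in Section 2, and let $\hat\theta=(\hat m,(\hat\Sigma-sI)^{1/2})$. Run SGD with step size $h$ from $\theta_0=(0,\sqrt s\,I)$. After each step, clip the eigenvalues of $C$ to $[\sqrt s,\sqrt\Lambda]$.

**Proposition 5.** *If $h\le\alpha/(4\beta^2)$, then*
$$\mathbb E|\theta_k-\hat\theta|^2\le e^{-\alpha kh}|\theta_0-\hat\theta|^2+2R^2+3\kappa\beta\Lambda dh .$$
*In particular, $Qd\,\mathsf L$ queries give $|\theta_k-\hat\theta|^2\le100\rho/\beta$ with probability at least $0.98$.*

The proof is in Appendix B. For $R=0$ and $\beta=1$ the last term is $3dh/\alpha^2$, which recovers the rate of Lambert et al. For $R>0$ an error of order $R^2$ remains, and the rest of the algorithm removes it.

### 4.2 A change of variables

Condition on the event in Proposition 5. Write the last iterate as $\mathcal N(m_k,S^2)$ with $S\succ0$, and set
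$$U(x)=V(m_k+Sx),\qquad r=10\sqrt\rho .$$
The KL divergence is affine invariant, so it suffices to solve (1) for $U$. Let $p^*=\mathcal N(m^*,\Sigma^*)$ be the image of $\hat\pi$.

Both $S$ and $\hat\Sigma^{1/2}$ dominate $\beta^{-1/2}I$. Their Frobenius distance is at most $r/\sqrt\beta$, because $x\mapsto\sqrt{s+x^2}$ is $1$-Lipschitz and scalar Lipschitz constants carry over to the Frobenius norm. Thus $B=S^{-1}\hat\Sigma^{1/2}$ satisfies $\|B^{\pm1}-I\|_F\le r$. Since $\Sigma^*=BB^\top$ and $\operatorname{tr}B\le\operatorname{tr}(BB^\top)^{1/2}$, we get
$$|m^*|\le r,\qquad\|(\Sigma^*)^{1/2}-I\|_F\le r,\qquad(1+r)^{-2}I\preceq\Sigma^*\preceq(1+r)^2I.\tag{6}$$

**From here on, except in Appendices B and F, $F$ is defined with $f=U$ and $s=1/(10(1+r)^2)$.** We have $\|\nabla^2U\|\le L:=\kappa+\rho$. Moreover, $sS^2/2\succeq s_0I$ and $S^2\succeq\beta^{-1}I$, so
$$U_{s/2}\ \text{ is }(\mu,\sqrt\rho)\text{-dissipative},\qquad\mu:=1/\kappa.\tag{7}$$

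Put $\theta^*=(m^*,C^*)$ with $C^*=(\Sigma^*-sI)^{1/2}$. Also put $\theta_\circ=(0,\sqrt{1-s}\,I)$, $D=3r+1$, and
$$\Theta=\{(m,C):\ |(m,C)-\theta_\circ|\le D,\ C\succeq2\sqrt s\,I\}.$$
By (6), $|\theta^*-\theta_\circ|\le3r$ and $C^*\succeq3\sqrt s\,I$. Hence $\Theta$ contains the ball of radius $\sqrt s$ around the global minimizer $\theta^*$.

On $\Theta$ we have $\|C\|\le1+D$ and $\|\nabla^2F\|,|\nabla F|\le Q$, and the stochastic gradient has second moment at most $Qd$. After diagonalizing $C$, projecting onto $\Theta$ amounts to projecting onto the intersection of a ball and an orthant, which is explicit.

### 4.3 Search, refinement and comparison

We use three procedures. Each has a fixed budget, whether or not the hypothesis of its guarantee holds, and the first two always return a point of $\Theta$.

**Proposition 6 (Refine).** *There are $\delta\in[1/Q,1]$ and a procedure with the following property. Given $\bar\theta\in\Theta$ with $|\bar\theta-\theta^*|\le\delta$, it returns $\theta$ with $F(\theta)\le F(\theta^*)+\varepsilon$ with probability at least $1/2$. It uses $Q\,(2\ln(1/\varepsilon))^P(d\ln(2d)+d/\varepsilon+1/\varepsilon^2)$ queries.*

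**Proposition 7 (Search).** *For this $\delta$, a procedure using $Qd\ln^2(2d)$ queries returns $\bar\theta$ with $|\bar\theta-\theta^*|\le\delta$ with probability at least $(2\kappa)^{-P}$.*

**Lemma 8 (Compare).** *For $\theta,\theta'\in\Theta$, one query gives an unbiased estimate of $F(\theta)-F(\theta')$ with variance at most $Q$.*

The proofs are in Appendices D, E and A, respectively. Refine does not assume that $F$ is convex near $\theta^*$. It reduces to a problem in at most $P$ variables and interpolates. Search alternates proximal steps with random moves along estimated directions of low curvature. Its success probability is small but does not depend on $d$.

> **Algorithm 1.**
> 1. Run the SGD of Section 4.1 and change variables as in Section 4.2.
> 2. Independently for $i=1,\dots,J$, run Search and then Refine, obtaining $\theta^{(i)}$.
> 3. Estimate each $F(\theta^{(i)})-F(\theta_\circ)$. Return the candidate with the smallest estimate, in the original variables.

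*Proof of Theorem 3.* Step 1 fails with probability at most $0.02$. Take $J=\lceil6(2\kappa)^P\rceil$, with $P$ as in Proposition 7. Then some candidate is $\varepsilon$-optimal, except with probability $e^{-3}$.

By Lemma 8 and Chebyshev's inequality, $QJ/\varepsilon^2$ queries per candidate make all estimates accurate to $\varepsilon/2$ with probability at least $0.95$. The output is then $2\varepsilon$-optimal. Halve $\varepsilon$ and add the costs, using $Q\le(2\kappa)^P$.

The linear algebra involves matrices of side $O(d^2)$. The only other computation is the low-dimensional polynomial problem in Appendix D, whose cost is $Q(2\ln(1/\varepsilon))^P$ per candidate. ∎

## 5. Conclusion

For smooth dissipative targets, Gaussian VI can be solved globally with a number of queries nearly linear in $d$. Theorems 3 and 4 determine the dependence on $d$ and $\varepsilon$ up to logarithms.

The dependence on the other parameters is not settled. The exponent $c$ is large, so Algorithm 1 is not practical, and a gap remains between $e^{\Omega(\rho)}$ and $(2\kappa)^{\rho^c}$. We do not improve the best known dependence on $\kappa$ for strongly log-concave targets, and we retain the Hessian oracle of Lambert et al.

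## Appendix A. Standard tools and proof of Lemma 8

**(T1) Convex problems.** Consider a $\lambda$-strongly convex function on a closed convex set, with unbiased stochastic gradients of second moment at most $G^2$. After $n$ steps, projected SGD with weighted averaging has expected suboptimality at most $2G^2/(\lambda(n+1))$ (Lacoste-Julien et al., 2012).

**(T2) Change of measure.** If $\mathsf{KL}(\nu'\|\nu)\le K$ and $\nu'(E)\ge q$, then $\nu(E)\ge e^{-(K+\ln2)/q}$, by data processing. If $S,S'\succeq\sigma I$, then
$$\mathsf{KL}(\mathcal N(m,S)\,\|\,\mathcal N(m',S'))\le\frac{|m-m'|^2}{2\sigma}+\frac{\|S-S'\|_F^2}{2\sigma^2}.$$

**(T3) Matrix averages.** For independent centered symmetric $k\times k$ matrices $S_i$, Tropp (2016, Theorem I) gives
$$\mathbb E\Big\|\sum_iS_i\Big\|\lesssim\Big(\ln(2k)\,\Big\|\sum_i\mathbb ES_i^2\Big\|\Big)^{1/2}+\ln(2k)\,\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}.$$
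Let $M$ be a random symmetric $d\times d$ matrix with $\|M\|\le K$, possibly depending on $Z$, and let $\bar Z=(1,Z)$. Then $\|\mathbb E(M\otimes\bar Z\bar Z^\top)^2\|\le K^2(d+3)$ and $\mathbb E\max_{i\le n}|\bar Z_i|^4\lesssim(d+\ln n)^2$. Consequently, for $\eta\le K$, empirical means achieve expected operator-norm error $\eta$ with:

- $O((K/\eta)^2\ln(2d))$ samples for $\mathbb EM$;
- $O((K/\eta)^2d\ln(2d))$ samples for $\mathbb E[M\otimes\bar Z\bar Z^\top]$.

*Proof of Lemma 8.* Let $\Delta=(a,A)=\theta-\theta'$. Draw $t$ uniformly from $[0,1]$, and put $\theta_t=(m_t,C_t)=\theta'+t\Delta$ and $X=m_t+C_tZ+\sqrt s\,\zeta$. The estimate is
$$\langle\nabla U(X),a+AZ\rangle-\operatorname{tr}(\Sigma_{\theta_t}^{-1}C_tA).$$
Given $t$, its mean is $\langle\nabla F(\theta_t),\Delta\rangle$. This is bounded by $Q$ and integrates to $F(\theta)-F(\theta')$.

The Gaussian Poincaré inequality in $(Z,\zeta)$ bounds the conditional variance by
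$$2L^2\|\Sigma_{\theta_t}\|\,|\Delta|^2+2\,\mathbb E|A\nabla U(X)|^2.$$
Applying the same inequality to each row of $A$ gives
$$\mathbb E|A\nabla U(X)|^2\le\|A\|_F^2\big(|\mathbb E\nabla U(X)|^2+L^2\|\Sigma_{\theta_t}\|\big).$$
This is at most $Q$, since $\mathbb E\nabla U(X)$ is a component of $\nabla F(\theta_t)$. ∎

## Appendix B. Proof of Proposition 5

Clipping is the projection onto a convex set, which contains $\hat\theta$ by (5). On this set, $\mathsf H_C\succeq0$, $F$ is $2\beta$-smooth, and the stochastic gradient has variance at most $3\beta^2\Lambda d$. Since $V_s$ is $(\alpha,R)$-dissipative and $\nabla F(\hat\theta)=0$,
$$\langle\nabla F(\theta),\theta-\hat\theta\rangle\ge\alpha(|\theta-\hat\theta|^2-R^2).$$
Thus $e_k=\mathbb E|\theta_k-\hat\theta|^2$ satisfies
$$e_{k+1}\le(1-2\alpha h+4\beta^2h^2)e_k+2\alpha hR^2+3\beta^2\Lambda dh^2 .$$
The first coefficient is at most $1-\alpha h$, and iterating proves the first claim.

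To bound $e_0$, apply dissipativity of $V_{s_0}$ to the points $0$ and $X\sim\mathcal N(\hat m,\hat\Sigma-s_0I)$. Taking expectations and using (2),
$$\alpha(|\hat m|^2-R^2)\le d+|\nabla V_{s_0}(0)|\,|\hat m|\le d+\big(|\nabla V(0)|+\sqrt{\beta d}\big)|\hat m|.$$
With (5), this gives $\beta e_0\le Qe^{\mathsf L}$. Choose $h=1/(4\kappa\beta^2\Lambda d)$. Then some $k\le Qd\,\mathsf L$, computable from this bound, ensures $e_k\le2\rho/\beta$. Markov's inequality finishes the proof. ∎

## Appendix C. The geometry of the objective

### C.1 A lower bound on the Hessian

Define $N(x)=(I-\kappa\nabla^2U_s(x))_+$. By (7) and Lemma 2 with covariance $(s/2)I$,
$$\nabla^2U_s\succeq\mu(I-N),\qquad\operatorname{tr}N\le T:=\rho/(2s).\tag{8}$$
Let $N_s(y)=\mathbb EN(y+\sqrt s\,\zeta)$. Define a self-adjoint operator on all $d\times d$ matrices by
$$\mathcal B_y(M)=\mathbb E[N(y+\sqrt s\,\zeta)\,M\,(\zeta\zeta^\top-I)].$$
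For symmetric $M$ we have $\operatorname{Var}(\zeta^\top M\zeta)=2\|M\|_F^2$. By duality, $\|\mathbb E[g(\zeta)(\zeta\zeta^\top-I)]\|_F^2\le2\,\mathbb Eg^2$ for scalar $g$. Summing over the entries of $N$ gives the second of the bounds
$$\|N_s(y)\|_F\le T,\qquad\|\mathcal B_y\|_F\le2T.\tag{9}$$

On $\Theta$, the formula for $\varphi''$ gives $\mathsf H_C\succeq\gamma I$ with $\gamma:=1/(3(1+D)^2)$. Set $\iota=1$ if $\kappa<2T/\gamma$, and $\iota=0$ otherwise. **When $\iota=1$ we have $\kappa\le P$, so every $Q$ is a $P$.** For $\Delta=(a,A)$, let
$$\mathcal R_{y,C}(\Delta)=\langle a,N_s(y)a\rangle+\iota\,\big\{\operatorname{tr}(AN_s(y)A)+s^{-1}\langle AC,\mathcal B_y(AC)\rangle\big\}.$$

**Lemma 9.** *Let $\theta=(m,C)\in\Theta$ and $Y\sim\mathcal N(m,C^2-sI)$. Then $\nabla^2F(\theta)\succeq-\mu TI$, and*
$$\nabla^2F(\theta)[\Delta,\Delta]\ge\mu\big(|\Delta|^2-2\,\mathbb E\mathcal R_{Y,C}(\Delta)\big).$$

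*Proof.* The first claim follows from (4) and (8). Writing $N=N(m+CZ)$, the same formulas bound the Hessian form below by
$$\mu|\Delta|^2-2\mu\,\mathbb E\langle a,Na\rangle-2\mu\,\mathbb E\langle AZ,NAZ\rangle+\gamma\|A\|_F^2 .$$
Since $m+CZ$ has the law of $Y+\sqrt s\,\zeta$, we have $\mathbb EN=\mathbb EN_s(Y)$. If $\iota=0$, the last term dominates the third, and we are done.

Suppose $\iota=1$. For bounded $g$, compute $\nabla_m^2\,\mathbb Eg(m+CZ)$ in the two representations to obtain
$$\mathbb E[g(m+CZ)(ZZ^\top-I)]=s^{-1}C\,\mathbb E[g(Y+\sqrt s\,\zeta)(\zeta\zeta^\top-I)]\,C .$$
Applied to the entries of $N$, this gives
$$\mathbb E\langle AZ,NAZ\rangle=\mathbb E\operatorname{tr}(AN_s(Y)A)+s^{-1}\mathbb E\langle AC,\mathcal B_Y(AC)\rangle.\qquad∎$$

### C.2 The minimizer has few flat directions

**Lemma 10.** *For some $\lambda\in[1/Q,1]$ and some integer $1\le k\le P$, both determined by $\kappa$ and $\rho$, at most $k$ eigenvalues of $\nabla^2F(\theta^*)$ lie below $\lambda$.*

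*Proof.* Let $\lambda\le\mu/2$. Let $\Delta_j=(a_j,A_j)$, $j\le n$, be orthonormal eigenvectors with eigenvalues below $\lambda$. These eigenvalues are non-negative because $\theta^*$ is a minimizer. Write $C=C^*$ and $\Sigma=\Sigma^*$. Lemma 9 gives
$$n/4\le\sum_j\mathbb E\mathcal R_{Y,C}(\Delta_j).\tag{10}$$
Since $\sum_ja_ja_j^\top\preceq I$, the terms in $a_j$ sum to at most $T$. This settles the case $\iota=0$.

Let $\iota=1$. By (9) and Cauchy–Schwarz, the terms involving $\mathcal B_Y$ sum to at most $P\sqrt n$. For the remaining terms, we claim that
$$\sum_j|A_jv|^2\le P(1+\lambda^2n)\qquad\text{for every unit vector }v.\tag{11}$$

Let $\dot H_j$ be the derivative of $\theta\mapsto\mathbb E_{p_\theta}\nabla^2U$ at $\theta^*$ along $\Delta_j$. Then $\dot H_j=\mathbb E_{p^*}[\sigma_{\Delta_j}\nabla^2U]$, where $\sigma_\Delta$ is the derivative of $\ln p_\theta$ along $\Delta$. The map $\Delta\mapsto\sigma_\Delta$ is linear, and
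$$\mathbb E_{p^*}\sigma_\Delta^2=\langle a,\Sigma^{-1}a\rangle+\tfrac12\|\Sigma^{-1/2}(AC+CA)\Sigma^{-1/2}\|_F^2\le P|\Delta|^2.$$
By duality, $\sum_j(\mathbb E_{p^*}\sigma_{\Delta_j}g)^2\le P\,\mathbb E_{p^*}g^2$ for scalar $g$. Applying this to the coordinates of $\nabla^2U\,w$ yields $\sum_j|\dot H_jw|^2\le P|w|^2$ for all $w$.

Next, put $E_j=\dot H_j+\Sigma^{-1}(A_jC+CA_j)\Sigma^{-1}$. Differentiating (3) and using (2) shows that $\operatorname{sym}(E_jC)$ is the matrix component of $\nabla^2F(\theta^*)\Delta_j$. Working in an eigenbasis of $C$, we get $\|E_j\|_F\le\lambda/\lambda_{\min}(C)\le P\lambda$. Solving the Lyapunov equation for $A_j$ gives
$$A_jv=\int_0^\infty e^{-tC}\,\Sigma(E_j-\dot H_j)\Sigma\,e^{-tC}v\,\mathrm dt .$$
Minkowski's inequality now proves (11).

Diagonalizing $\mathbb EN_s(Y)$, whose trace is at most $T$, we conclude from (10) and (11) that
$$n/4\le P(1+\sqrt n+\lambda^2n),$$
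with $P$ independent of $\lambda$. Take $\lambda=\min\{\mu/2,(8P)^{-1/2}\}$. ∎

### C.3 Dimension-free analyticity

**Lemma 11.** *For some $r_0\in[1/Q,\sqrt s]$, the function $F-F(\theta^*)$ extends holomorphically to the complex ball of radius $r_0$ around $\theta^*$, with modulus at most $1$.*

*Proof.* We first use the coordinates $(m,\Sigma)$ with $\Sigma\succ sI$. The potential term is then $\mathbb E_{\mathcal N(m,\Sigma-sI)}U_s$. Differentiating it along a unit direction $(a,\Gamma)$ applies $\mathcal D=\langle a,\nabla\rangle+\frac12\langle\Gamma,\nabla^2\rangle$ to the integrand. For $t\le1$, integration by parts gives
$$\mathcal Dg_t(x)=\mathbb E\Big\langle\nabla g(x+\sqrt tZ),a+\frac{\Gamma Z}{2\sqrt t}\Big\rangle=\mathbb E\Big[g(x+\sqrt tZ)\Big(\frac{\langle a,Z\rangle}{\sqrt t}+\frac{Z^\top\Gamma Z-\operatorname{tr}\Gamma}{2t}\Big)\Big].$$
Hence $\|\mathcal Dg_t\|_\infty\le t^{-1}\min\{\operatorname{Lip}g,\|g\|_\infty\}$. Applying this to the directional derivatives of $U$ gives $\operatorname{Lip}(\mathcal DU_t)\le L/t$.

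For $n\ge2$, split the smoothing into $n$ parts of variance $s/n$. For any $n$ unit directions,
$$\|\mathcal D_1\cdots\mathcal D_nU_s\|_\infty\le L(n/s)^n\le L\,n!\,(e/s)^n .$$
The corresponding derivative of $\ln\det\Sigma$ is a sum of $(n-1)!$ traces, each bounded by $s^{-n}$. So the $n$th derivative of the objective has multilinear norm at most $n!\,Q^n$ throughout $\Sigma\succ sI$. The first derivative vanishes at $(m^*,\Sigma^*)$.

The Taylor series at that point therefore represents the objective nearby. Complexification multiplies the norm of the $n$th term by at most $2^n$. Without its constant term, the series thus has modulus at most $1$ on a complex ball of radius $1/Q$. Finally, compose with $C\mapsto sI+C^2$, which is $P$-Lipschitz on the complex unit ball around $C^*$. ∎

## Appendix D. Proof of Proposition 6

Take $\lambda,k$ from Lemma 10, with $k\le\dim\mathcal X$, and $r_0$ from Lemma 11. By Cauchy's estimates, the second and third derivatives of $F$ have norm at most some $M\in[1,Q]$ on the complex ball of radius $r_0/2$. Set
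$$r_1=\min\Big\{\frac{r_0}4,\frac\lambda{8M}\Big\},\qquad r_2=\frac{\lambda r_1}{16M},\qquad\delta=\frac{r_2}{4\sqrt k}.$$

**Step 1: finding the flat directions.** The first term in (4) is a restriction of the form $\mathbb E[\nabla^2U(m+CZ+\sqrt s\,\zeta)\otimes\bar Z\bar Z^\top]$, and the second is explicit. By (T3), $Qd\ln(2d)$ queries estimate $\nabla^2F(\bar\theta)$ within $\lambda/8$ with probability $0.9$. Since $M\delta\le\lambda/8$, the estimate is within $\lambda/4$ of $\nabla^2F(\theta^*)$.

Let $\mathcal E$ be the span of its lowest $k$ eigenvectors. Write points as $y+z$, with $y\in\mathcal E$ and $z\in\mathcal E^\perp$. Lemma 10 and Weyl's inequality give $\mathcal J:=\nabla^2_{zz}F(\theta^*)\succeq(\lambda/2)I$.

**Step 2: eliminating the other directions.** For complex $y,z$ with $|y-y^*|\le r_2$ and $|z-z^*|\le r_1$, we have $\|\nabla^2_{zz}F-\mathcal J\|\le2Mr_1\le\lambda/4$. So the map $z\mapsto z-\mathcal J^{-1}\nabla_zF(y+z)$ is a $\frac12$-contraction. It moves $z^*$ by at most $2Mr_2/\lambda=r_1/8$.

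Its fixed point $z(y)$ therefore satisfies $|z(y)-z^*|\le r_1/4$. As a uniform limit of the iterates, $z(y)$ is holomorphic, and it is real for real $y$. Define
$$\Phi(y)=F(y+z(y))-F(\bar\theta).$$
Then $|\Phi|\le2$ and $\Phi(y^*)=F(\theta^*)-F(\bar\theta)$.

Let $\mathcal Q=\bar y+[-\delta,\delta]^k$ in an orthonormal basis of $\mathcal E$. This cube contains $y^*$. For $y\in\mathcal Q$, the slice $\{y+z:|z-\bar z|\le r_1/2\}$ lies in $\Theta$ and contains $y+z(y)$. On the slice, $F$ is $\lambda/4$-strongly convex, so $y+z(y)$ is its minimizer. By (T1) and Lemma 8, we can evaluate $\Phi(y)$ within $\varepsilon'\le1$, with failure probability $\eta$, using
$$Q\,\eta^{-1}\big(d/\varepsilon'+1/\varepsilon'^2\big)\tag{12}$$
queries. Also, $\Phi$ is $Q$-Lipschitz on $\mathcal Q$, because $\nabla\Phi(y)=\nabla_yF(y+z(y))$.

**Step 3: interpolation.** For $y\in\mathcal Q$, the function $t\mapsto\Phi(\bar y+t(y-\bar y))$ is holomorphic and bounded by $2$ on $|t|\le2$. Hence the Taylor polynomial of $\Phi$ at $\bar y$ of degree less than $q$ has error at most $2^{2-q}$ on $\mathcal Q$. Choose $q=O(k^2\ln(1/\varepsilon))$ so that $2^{2-q}\le\varepsilon':=\varepsilon q^{-k}$.

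Evaluate $\Phi$ within $\varepsilon'$ on the tensor Chebyshev grid with $q$ nodes per axis, taking $\eta=q^{-k}/10$ in (12). Let $\hat\Phi$ interpolate the results. The one-dimensional Lebesgue constant is at most $1+\frac2\pi\ln q\le q$ (Rivlin, 1974), and interpolation reproduces the Taylor polynomial. Therefore, with probability $0.9$,
$$\sup_{\mathcal Q}|\hat\Phi-\Phi|\le2q^k\varepsilon'+\varepsilon'\le3\varepsilon .$$

**Step 4: minimization.** Feasibility of $O(k)$ polynomial inequalities of degree at most $kq$ in $k$ variables can be decided in $(kq)^{O(k)}$ arithmetic operations (Renegar, 1992). Bisect first on the value of $\hat\Phi$ and then on the coordinates. This yields a sub-box of diameter $\varepsilon/Q$ containing an $\varepsilon$-minimizer of $\hat\Phi$ over $\mathcal Q$. Its center $y$ satisfies $\Phi(y)\le\Phi(y^*)+8\varepsilon$.

One more use of (T1), on the slice through $y$, gives a $9\varepsilon$-optimal point with probability $0.9$. Return its projection onto $\Theta$. The total failure probability is at most $0.3$. Since $(kq)^{O(k)}\le(2\ln(1/\varepsilon))^P$, rescaling $\varepsilon$ proves the proposition. ∎

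## Appendix E. Proof of Proposition 7

### E.1 A random direction that points to the minimizer

**Lemma 12.** *There are $\tau\in[1/P,1]$ and a procedure that, given $\theta\in\Theta$, uses $Qd\ln^2(2d)$ queries and returns $\xi\in\mathcal X$ with $|\xi|\le1$. If $\Delta=\theta-\theta^*$ satisfies*
$$|\Delta|\ge\delta/2\qquad\text{and}\qquad\langle\nabla F(\theta),\Delta\rangle\le\mu|\Delta|^2/2,$$
*then $\langle\xi,\Delta\rangle\ge\tau|\Delta|$ with probability at least $e^{-P}$.*

*Proof.* Write $\theta=(m,C)$ and $\Delta=(a,A)$. Define $\eta$ by $3\eta(1+(1+D)^2/s)=1/16$, and let $K=\lceil4T^2/\eta^2\rceil\le P$. Let $g(x)=\sqrt{1/x-s}$ on $[(1+r)^{-2},(1+r)^2]$, extended continuously by constants. The function $g$ is $P$-Lipschitz. By (2), $C^*=g(H^*)$, where $H^*=\mathbb E_{p^*}\nabla^2U$.

The procedure is as follows.

1. Draw $y\sim\nu:=\mathcal N(0,(1-2s)I)$, and estimate $N_s(y)$ and $\mathcal B_y$. Let $(u_i)$ and $(G_i)$ be the top $K$ orthonormal eigenvectors of the two estimates, or all of them if there are fewer.
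2. Start a list with the vectors $\pm(u_i,0)$.
3. If $\iota=1$, draw $X_1,\dots,X_n\sim\mathcal N(0,I)$, where $n\le P$ is fixed below. Put $\hat H=\frac1n\sum_l\nabla^2U(X_l)$ and $\hat C=g(\hat H)$. Add to the list all vectors
$$\pm\frac{(0,\operatorname{sym}(GM))}{1+D},\qquad G\in\{u_iu_i^\top,G_i\}_i,\quad M\in\{C,\hat C\}.$$
4. Return a uniformly random member of the list.

The list has at most $10K$ members, each of norm at most $1$. It suffices to show that it contains a suitable one with probability $e^{-P}$.

*Estimation.* For any $x$, average $Q\ln(2d)$ Hessians to estimate $\nabla^2U_s(x)$, and substitute the result into the definition of $N(x)$. Call this $\hat N(x)$; its norm is at most $1+\kappa L$. Symmetric matrices satisfy
$$2\|M_+-M'_+\|\le\|M-M'\|+\|M^2-M'^2\|^{1/2},$$
so (T3) lets us arrange $\mathbb E\|\hat N(x)-N(x)\|\le\eta/4$ for all $x$.

Now average $Qd\ln(2d)$ independent copies of $\hat N(y+\sqrt sZ)\otimes\bar Z\bar Z^\top$. As an estimate of $\mathbb E[N(y+\sqrt sZ)\otimes\bar Z\bar Z^\top]$, this has bias at most $\eta/4$, because $\bar Z\bar Z^\top\succeq0$ has mean $I$. The diagonal blocks of that matrix are $N_s(y)$ and $\mathcal B_y+N_s(y)\otimes I$. By (T3), both estimates in step 1 are within $\eta$ with probability at least $1/2$, for every $y$. On that event, (9) and Weyl's inequality give
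$$N_s(y)\preceq3\eta I+3T\sum_iu_iu_i^\top,\qquad\langle M,\mathcal B_yM\rangle\le3\eta\|M\|_F^2+3T\sum_i\langle G_i,M\rangle^2.\tag{13}$$

*A useful $y$ is likely enough.* Let $(m_t,C_t)=\theta^*+t\Delta$. Take $t$ uniform on $[0,1]$ and, given $t$, take $Y\sim\mathcal N(m_t,C_t^2-sI)$. Integrating Lemma 9 along the segment and using the hypothesis gives
$$\mathbb E\mathcal R_{Y,C_t}(\Delta)\ge|\Delta|^2/4.$$
By (9), $\mathcal R_{Y,C_t}(\Delta)\le P|\Delta|^2$. So with probability at least $1/P$, $Y$ lies in
$$\mathcal Y=\big\{y:\ \max_{t\in[0,1]}\mathcal R_{y,C_t}(\Delta)\ge|\Delta|^2/8\big\}.$$
The Gaussian bound in (T2) and convexity of the KL divergence show that the law of $Y$ has divergence at most $P$ from $\nu$. Thus $\nu(\mathcal Y)\ge e^{-P}$.

Condition on $y\in\mathcal Y$ and on (13). By the choice of $\eta$, for some $t$,
$$\frac{|\Delta|^2}{48T}\le\sum_i\langle u_i,a\rangle^2+\iota\sum_i|Au_i|^2+\frac\iota s\sum_i\langle G_i,AC_t\rangle^2 .$$
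If the first sum is at least half the left side, then some $|\langle u_i,a\rangle|\ge|\Delta|/P$, and we are done.

Otherwise $\iota=1$, so $|\Delta|\ge\delta/2\ge1/P$. One of the numbers
$$|Au_i|^2=\langle u_iu_i^\top(C-C^*),A\rangle,\qquad\langle G_i,AC_t\rangle=\langle G_i(tC+(1-t)C^*),A\rangle$$
then has modulus at least $1/P$. Hence, for one of the matrices $G$ in step 3 and a fixed $\tau_1\ge1/P$,
$$\max\{|\langle GC,A\rangle|,|\langle GC^*,A\rangle|\}\ge2\tau_1.\tag{14}$$

*Replacing $C^*$ by $\hat C$.* Suppose for the moment that the $X_l$ are drawn from $p^*$, and put $w=n^{-1/2}$. Then $\mathbb E|(\hat H-H^*)v|^2\le L^2w^2|v|^2$ for every fixed $v$.

Cover the spectrum of $H^*$ by at most $P/w$ disjoint intervals of length $w$, with left endpoints $x_j$. Split $v=\sum_jv_j$ into the corresponding spectral components. The spectral theorem, applied separately to $\hat H$ and $H^*$, gives
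$$|(\hat C-C^*)v_j|\le P\big(|(\hat H-x_jI)v_j|+|(H^*-x_jI)v_j|\big)\le P\big(|(\hat H-H^*)v_j|+2w|v_j|\big).$$
Summing over $j$, and recalling that $L\le P$ when $\iota=1$,
$$\big(\mathbb E|(\hat C-C^*)v|^2\big)^{1/2}\le Pw\sum_j|v_j|\le P\sqrt w\,|v|.$$
Apply this to the rows of $G$, which does not depend on the $X_l$. For a suitable $n\le P$, we get $\|G(\hat C-C^*)\|_F\le\tau_1/(2D)$ with probability at least $1/2$.

By (6), $\mathsf{KL}((p^*)^{\otimes n}\,\|\,\mathcal N(0,I)^{\otimes n})\le P$. By (T2), the same event has probability at least $e^{-P}$ under the actual law of the $X_l$. On this event, (14) and $|\Delta|\le2D$ show that some member of the list has
$$\langle\xi,\Delta\rangle\ge\tau_1/(1+D)\ge|\Delta|/P.\qquad∎$$

### E.2 The search

Set $\omega=\tau^2/(400T)$, $h=8\omega/\mu$ and $b_j=D(1-\omega)^j$. Start at $\theta_0=\theta_\circ$. While $b_j>\delta$, do the following.

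1. Compute $\tilde\theta\in\Theta$ approximating
$$\theta'=\operatorname*{arg\,min}_{\theta\in\Theta}\Big\{F(\theta)+\frac{|\theta-\theta_j|^2}{2h}\Big\}.$$
2. With probability $1/2$, set $\theta_{j+1}=\tilde\theta$. Otherwise draw $\xi$ from Lemma 12 at $\tilde\theta$, and let $\theta_{j+1}$ be the projection of $\tilde\theta-\tau b_j\xi/2$ onto $\Theta$.

There are at most $P\ln(2\kappa)$ rounds, and $|\theta_0-\theta^*|\le b_0$. We show that if $|\theta_j-\theta^*|\le b_j$, then $|\theta_{j+1}-\theta^*|\le b_{j+1}$ with conditional probability at least $e^{-P}$. Multiplying over the rounds proves the proposition.

The optimality condition for $\theta'$, tested against $\theta^*$, shows that
$$\Psi(\theta):=|\theta-\theta^*|^2+h\langle\nabla F(\theta),\theta-\theta^*\rangle-b_j|\theta-\theta^*|$$
is non-positive at $\theta'$. The function $\Psi$ is $Q$-Lipschitz on $\Theta$. By Lemma 9, the proximal problem is $1/(2h)$-strongly convex. By (T1), $Qd$ queries therefore ensure $\Psi(\tilde\theta)\le\omega\delta^2/2$ with probability at least $1/2$. Condition on this event.

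Write $\Delta=\tilde\theta-\theta^*$ and $x=|\Delta|$. If $x\le b_j/2$, the first option in step 2 succeeds. Otherwise $\delta^2/2\le b_jx$, so
$$x^2+h\langle\nabla F(\tilde\theta),\Delta\rangle\le(1+\omega)b_jx.\tag{15}$$
If $\langle\nabla F(\tilde\theta),\Delta\rangle\ge\mu x^2/2$, then (15) gives $x\le b_j(1+\omega)/(1+4\omega)\le b_{j+1}$, and again the first option succeeds.

In the remaining case, Lemma 12 applies. By Lemma 9, $\langle\nabla F(\tilde\theta),\Delta\rangle\ge-\mu Tx^2$, so (15) gives
$$x^2\le b_j^2\Big(\frac{1+\omega}{1-8\omega T}\Big)^2\le b_j^2\Big(1+\frac{\tau^2}{16}\Big).$$
With probability at least $e^{-P}$, the second option is taken and $\langle\xi,\Delta\rangle\ge\tau x\ge\tau b_j/2$. Then
$$|\theta_{j+1}-\theta^*|^2\le x^2-\frac{\tau^2b_j^2}4\le b_j^2\Big(1-\frac{3\tau^2}{16}\Big)\le b_{j+1}^2.\qquad∎$$

## Appendix F. Proof of Theorem 4

Notation in this appendix is local, and $c,C$ denote universal constants. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The class of targets is translation invariant, so $n\ge1$.

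### F.1 Dependence on dimension and accuracy

**The targets.** Let $\ell=\lceil C\ln(d/\varepsilon)\rceil$ and $\phi(w)=\prod_{i\le\ell}\psi(4\ell|w_i|)$ for $w\in\mathbb R^\ell$. The function $\phi$ vanishes near the coordinate hyperplanes, and its standard Gaussian mean is at least $1/2$.

Take $B$ disjoint blocks of coordinates $(t,w)\in\mathbb R^{1+\ell}$. On block $b$, use the potential
$$v(t)+\tfrac12|w|^2+\eta\,\omega_{b,\operatorname{sign}w}\,\phi(w)\tanh t .\tag{16}$$
The remaining coordinates are standard Gaussian. We take $\eta=c\ell^{-3}\le0.005$, so that the last term has Hessian norm at most $1/4$.

To choose the signs, draw independent uniform $\varsigma_b\in\{\pm1\}$. Given these, the $\omega_{b,j}\in\{\pm1\}$, one for each orthant $j$, are independent with mean $\varsigma_b\gamma$. We use two settings, with a large constant $C_1$:

- (i) $B=1$, $v(t)=t^2/2-\ln\cosh(at)$ for a large constant $a$, and $\gamma=C_1\varepsilon/\eta$;
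- (ii) $B=\lfloor d/(\ell+1)\rfloor$, $v(t)=t^2/2$, and $\gamma^2=C_1\varepsilon/(B\eta^2)$.

Both give $(1/4,\sqrt8\,a)$-dissipative potentials with universally bounded Hessians. It suffices to show that $n>\gamma^{-2}/600$ in each setting. Suppose not. Then $\gamma<1/2$ and $n\le d/\varepsilon^2$.

For a Gaussian $q$ on block $b$, let $f_b(q)$ be the mean of (16) plus $\int q\ln q$. Define $f_\pm$ and $f_0$ in the same way, with $\omega_{b,j}$ replaced by $\pm\gamma$ and by $0$. Let $q_\pm$ minimize $f_\pm$, and put $e_\pm=f_\pm-\min f_\pm$.

**No Gaussian is good for both signs.** We claim that $\min f_\pm\le\min f_0-g/2$, where $g=c\eta\gamma$ in (i) and $g=c\eta^2\gamma^2$ in (ii).

In (ii), shift the standard Gaussian by $\mp c\eta\gamma$ in the variable $t$.

In (i), $e^{-v}$ is proportional to the equal mixture of $\mathcal N(\pm a,1)$, from which $\mathcal N(a,1)$ has divergence at most $\ln2$. A centered Gaussian has density at most $1/|t|$. As $a\to\infty$, it therefore gives uniformly vanishing mass to $\{||t|-a|\le\sqrt a\}$, and by (T2) its divergence tends to infinity. So for large $a$, a minimizer of $f_0$ has the form $q_1\otimes\mathcal N(0,I)$ with $\mathbb E_{q_1}\tanh\ne0$. This minimizer and its reflection prove the claim.

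Since $f_++f_-=2f_0$, we get $e_++e_-\ge g$ everywhere. Choose $C_1$ so that $Bg\ge60\varepsilon$.

**The signs cannot be learned.** We may let each query reveal one $\omega_{b,j}$ per block, since this determines the answer. By the chain rule, the laws of the transcript under $\varsigma_b=\pm1$ have KL divergence at most $3n\gamma^2$. Their total variation distance is thus at most $0.05$.

Let $p_b$ be the marginal of the output on block $b$. Then $e_{\varsigma_b}(p_b)\ge g/2$ with probability at least $0.475$. With probability more than $0.4$, this happens for at least a tenth of the blocks, and then
$$\sum_be_{\varsigma_b}(p_b)\ge3\varepsilon.\tag{17}$$

**Success contradicts (17).** Call $q$ *regular* if $f_0(q)\le\min f_0+0.02$. The $w$-marginal of a regular $q$ has KL divergence at most $0.02$ from $\mathcal N(0,I)$. Its covariance eigenvalues $\lambda_i$ then lie in $[1/2,3/2]$, and $\sum_i\{(\lambda_i-1)^2+m_i^2\}\le C$, where $m$ is its mean in the eigenbasis. The second moment of its density ratio is
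$$\prod_i(1-(\lambda_i-1)^2)^{-1/2}e^{m_i^2/(2-\lambda_i)}\le C .$$
By Cauchy–Schwarz, each orthant has mass at most $C2^{-\ell/2}$.

Condition on the transcript, the algorithm's randomness and the $\varsigma_b$. The unrevealed signs remain independent with means $\varsigma_b\gamma$. Treating revealed and unrevealed orthants separately, for $q=p_b$ and for $q=q_{\varsigma_b}$ we obtain
$$\mathbb E\big[\mathbf 1_{q\text{ regular}}\,|f_b(q)-f_{\varsigma_b}(q)|\big]\le C(n2^{-\ell/2}+2^{-\ell/4})\le\varepsilon/(20d).$$
With probability at least $0.9$, these $2B$ errors sum to at most $\varepsilon$.

The KL divergence to a product measure is at least the sum of the marginal divergences. So an $\varepsilon$-optimal output has $\sum_b(f_b(p_b)-\min f_b)\le\varepsilon$. Since $f_b$ and $f_\pm$ are within $\eta$ of $f_0$, all the $p_b$ and $q_\pm$ are then regular. Therefore $\sum_be_{\varsigma_b}(p_b)\le2\varepsilon$ with probability at least $0.65$. This contradicts (17). ∎

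### F.2 Dependence on the scale of non-convexity

For $1\le b\le\sqrt d$ and a unit vector $u$, let $V_u=|x|^2/2-W_u$, where
$$W_u(x)=12b^2\,\psi(\langle u,x\rangle/b)\,\big(1-\psi(|x|^2/(40d))\big).$$
Then $|\nabla W_u|\le Cb$ and $\|\nabla^2W_u\|\le C$. So Assumption 1 holds if $b=cR$.

Up to a constant, the objective is $\mathsf{KL}(p\,\|\,\mathcal N(0,I))-\mathbb E_pW_u$. Under $\mathcal N(3bu,I)$, we have $W_u=12b^2$ with probability at least $1/2$. The minimum is thus at most $-3b^2/2$, and a $1$-optimal $p$ must satisfy $\mathbb E_pW_u\ge b^2/2$.

Take $u$ uniform on the sphere. The support of $W_u$ lies in $\{\langle u,x\rangle\ge b,\ |x|^2\le80d\}$. By the spherical cap bound, a fixed point belongs to it with probability at most $e^{-b^2/160}$.

Run the algorithm on $|x|^2/2$ with the same randomness, and call its output $p^0$. The run on $V_u$ differs from this one with probability at most $ne^{-b^2/160}$. By Markov's inequality, $\mathbb E_{p^0}W_u\ge b^2/2$ with probability at most $24e^{-b^2/160}$. Hence $(n+24)e^{-b^2/160}\ge3/4$, which proves the claim when $R_0$ is large. ∎

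## References

- S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. System Sci.*, 1999.
- N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.*, 1959.
- E. Challis, D. Barber. Gaussian Kullback–Leibler approximate inference. *JMLR*, 2013.
- X. Cheng, N. Chatterji, Y. Abbasi-Yadkori, P. Bartlett, M. Jordan. Sharp convergence rates for Langevin dynamics in the nonconvex setting. arXiv:1805.01648, 2018.
- M. Diao, K. Balasubramanian, S. Chewi, A. Salim. Forward-backward Gaussian variational inference via JKO in the Bures–Wasserstein space. arXiv:2304.05398, 2023.
- J. Domke. Provable smoothness guarantees for black-box variational inference. *ICML*, 2020.
- J. Domke, G. Garrigos, R. Gower. Provable convergence guarantees for black-box variational inference. *NeurIPS*, 2023.
- A. Eberle. Reflection couplings and contraction rates for diffusions. *Probab. Theory Related Fields*, 2016.
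- K. Kim, Q. Fu, Y.-A. Ma, J. Gardner, T. Campbell. Stochastic gradient variational inference with Price's gradient estimator from Bures–Wasserstein to parameter space. arXiv:2602.18718, 2026.
- S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
- Z. Lai, Y. Chen. Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109, 2026.
- M. Lambert, S. Chewi, F. Bach, S. Bonnabel, P. Rigollet. Variational inference via Wasserstein gradient flows. arXiv:2205.15902, 2022.
- Y.-A. Ma, Y. Chen, C. Jin, N. Flammarion, M. Jordan. Sampling can be faster than optimization. *PNAS*, 2019.
- V. Nguyen, T. Vu. Stability of finite-batch particle mean-field variational inference beyond strong convexity. arXiv:2608.11486, 2026.
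- J. R. Park, U. Jang, Y. Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020, 2026.
- F. Pinski, G. Simpson, A. Stuart, H. Weber. Kullback–Leibler approximation for probability measures on infinite dimensional spaces. *SIAM J. Math. Anal.*, 2015.
- J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 1992.
- T. Rivlin. *The Chebyshev Polynomials*. Wiley, 1974.
- J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.
- S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Programming*, 1992.
- Z. Xu, T. Campbell. The computational asymptotics of Gaussian variational inference and the Laplace approximation. *Stat. Comput.*, 2022.
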